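# Finite-Memory Universal Portfolios: State Complexity under Adversarial Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal portfolio grows wealth as fast as the best constant rebalanced portfolio on every market sequence. We ask how many states a deterministic machine needs to come within $\varepsilon$ of this growth rate on $m$ stocks. Tavory and Feder raised the question in 2008, and their bounds on the exponent of $1/\varepsilon$ differ by a factor of more than four. We prove that the exponent lies between $2m-3$ and $2m-2$ for every $m$. This determines the required number of bits up to a factor $1+O(1/m)$. The lower bound holds even when all price relatives are bounded. It shows that, for large $m$, general markets need at least about twice as many bits as horse races, although horse races are the worst markets for regret. The proof describes a low-regret machine by one potential function per comparator and uses these potentials to bound the entropy of its state. The same method gives the exact state complexity of linear and squared loss in every dimension, up to constants.

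## 1 Introduction

Online portfolio selection [3] is a basic problem in sequential prediction. In round $t$, an investor chooses a portfolio $b_t$ in the simplex $\Delta\subset\mathbb R^m$, where $m\ge2$. The market then reveals price relatives $r_t\in\mathbb R_+^m\setminus\{0\}$, and the investor's wealth is multiplied by $\langle b_t,r_t\rangle$. When every $r_t$ is a coordinate vector, the market is a *horse race*, and the problem is prediction under logarithmic loss.

We consider investors with finite memory. A *machine* consists of a finite state set $\mathcal S$, an initial state, a portfolio $b(s)$ for each state, and a Borel transition rule $s_{t+1}=\tau(s_t,r_t)$. Its regret is the growth rate that it loses in the worst case:

$$
\mathrm{Reg}=\limsup_{T\to\infty}\ \sup_{r_1,\dots,r_T}\ \sup_{u\in\Delta}\ \frac1T\sum_{t=1}^T\log\frac{\langle u,r_t\rangle}{\langle b(s_t),r_t\rangle}. \tag{1}
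$$

A machine that can go bankrupt has infinite regret. Let $K_m(\varepsilon)$ be the least number of states of a machine with $\mathrm{Reg}\le\varepsilon$.

Tavory and Feder [17] introduced this quantity and asked how it behaves for large $m$. Their construction has order $\varepsilon^{-4m}$ states, while the exponent in their lower bound is less than $m$. This leaves open how much memory each stock costs. It also leaves open whether the curvature of the logarithm, which makes logarithmic cumulative regret possible, helps to save memory.

Our contributions are as follows.

1. First, we prove that $K_m(\varepsilon)\ge\varepsilon^{-(2m-3)}$ up to logarithmic factors, even if all price relatives lie in $[1/2,3/2]$.
2. Second, we develop the method behind this bound. Low regret is equivalent to the existence of a family of potentials, and two entropy inequalities convert these potentials into a count of states.
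3. Third, we give an explicit machine with at most $(47m/\varepsilon^2)^{m-1}$ states that has regret at most $\varepsilon$ on all markets.
4. Finally, we show that in dimension $d$, linear loss needs $\Theta(\varepsilon^{-2d})$ states and squared loss needs $\Theta(\varepsilon^{-3d/2})$ states. With $d=m-1$, portfolios are therefore almost as demanding as losses with no curvature.

Together, the first and third results give

$$
(2m-3-o(1))\log_2\frac1\varepsilon\ \le\ \log_2K_m(\varepsilon)\ \le\ (2m-2+o(1))\log_2\frac1\varepsilon\qquad(\varepsilon\to0).
$$

Thus the cost per stock tends to $2\log_2(1/\varepsilon)$ bits. We do not close the remaining gap of one in the exponent. As in [17], transitions are deterministic, and our lower bounds do not cover randomized transitions.

### 1.1 Related work

**Finite-state prediction.** Rajwan and Feder [15] and Meron and Feder [11] studied finite-state predictors of individual binary sequences, using counters, exponentially decaying memory, and an analysis of the machine's cycles. Dar and Feder [4] showed that the optimal regret of $K$ states is of order $K^{-2/3}$ for scalar outcomes under squared loss. Theorem 4.2 extends that rate to every dimension. The closest work to ours is [17], whose bounds we quote only for comparison.

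**Online portfolio selection.** With unlimited memory, the minimax cumulative regret is $\frac{m-1}2\log T+O(1)$, and horse races already attain it [12]. Later work seeks cheaper algorithms [5, 13, 20]. Our machine is a rounded version of Soft-Bayes, and its analysis follows Orseau, Lattimore and Legg [13].

**Memory in online learning.** Space bounds for prediction with expert advice [14, 16] mainly concern memory that is sublinear in the number of experts. We fix the dimension and study the dependence on accuracy.

**Potentials and entropy inequalities.** The duality between cycle means and potentials is classical; see [7] for the cycle-mean problem. Zhang et al. [19] use a family of state potentials, one per direction, to characterize approachability against sliding-window adversaries. Our family is indexed by comparators. Lemma 3.3 is a discrete-time, entropic form of the Alexandrov–Krylov estimate [8], which we prove by optimal transport [2, 10]. Lemma 3.4 is related to the moment–entropy inequalities of Lutwak, Yang and Zhang [9].

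### 1.2 Organization

Section 2 states the lower bounds and contrasts them with horse races. Section 3 presents the potential characterization and the entropy inequalities. Section 4 constructs machines with few states. Proofs are in Appendix A.

Logarithms are natural unless a base is shown, and $|\cdot|$ denotes the Euclidean norm or the volume. Implicit constants depend only on the dimension. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information.

## 2 Negative Results for Finite-State Portfolios

It is useful to begin with horse races, where counting is enough. Following [15], consider a machine that stores the number of wins of each stock and erases the counts every $n$ rounds. Let it invest by Laplace's rule, in proportion to the counts plus one. It has at most $n^m$ states, and its cumulative regret between resets is at most

$$
\log\binom{n+m-1}{m-1}\le(m-1)\log(n+1).
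$$

Hence $O\big((\varepsilon^{-1}\log\varepsilon^{-1})^m\big)$ states suffice for horse races. Since these markets are the hardest for regret, one might expect a similar bound in general. Our main theorem rules this out.

Let $Q=[1/2,3/2]^m$, and let $\mathrm{Reg}_Q\le\mathrm{Reg}$ denote (1) with all $r_t$ restricted to $Q$.

**Theorem 2.1 (Lower bound).** *For every $m\ge2$ there is $\alpha_m>0$ such that, for all $0<\varepsilon\le1/16$, every machine with $\mathrm{Reg}_Q\le\varepsilon$ has at least*

$$
\alpha_m\,\frac{\varepsilon^{-(2m-3)}}{\log^{4m-5}(1/\varepsilon)}
$$

*states.*

Bounded markets thus have a strictly larger exponent than horse races as soon as $m\ge4$. For two or three stocks, a simpler argument gives a better bound.

**Proposition 2.2.** *Under the same assumptions, the machine has $\Omega(\varepsilon^{-3(m-1)/2})$ states.*

Theorem 2.1 also applies to algorithms that are tuned to a horizon and have free access to a clock.

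**Corollary 2.3 (Finite horizon).** *Suppose that a deterministic algorithm keeps $B$ bits between rounds, in addition to the round index. If its cumulative regret is at most $R$ on every sequence in $Q^T$, where $1\le R\le T/16$, then*

$$
B\ge(2m-3)\log_2(T/R)-\log_2T-O(\log\log T).
$$

## 3 Potentials of Finite-State Machines

This section applies to any bounded loss $\ell(x,y)$ of a decision $x$ and an outcome $y$. A machine plays $x(s)$ in state $s$ and moves to $\tau(s,y)$. Its regret is defined as in (1), with summand $\ell(x(s_t),y_t)-\ell(u,y_t)$. We discard all states that cannot be reached. Portfolio selection on $Q$ is the case $\ell(b,r)=-\log\langle b,r\rangle$.

### 3.1 Characterization of low regret

**Definition 3.1 (Potential condition).** A machine satisfies the potential condition at level $\varepsilon$ if, for every comparator $u$, there is a function $\varphi_u:\mathcal S\to\mathbb R$ such that the *slack*

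$$
\sigma_u(s,y):=\varepsilon-\ell(x(s),y)+\ell(u,y)+\varphi_u(s)-\varphi_u(\tau(s,y)) \tag{2}
$$

is nonnegative for all $s$ and $y$.

**Proposition 3.2.** *For $\varepsilon\ge0$, a machine has regret at most $\varepsilon$ if and only if it satisfies the potential condition at level $\varepsilon$.*

To use this condition, we drive the machine with random outcomes and put its state in a stationary law. The potentials in (2) then cancel in expectation, so the mean slack is small for every nearly optimal comparator. Since slacks are nonnegative, they are also small in $L^1$.

Subtracting (2) for two such comparators removes the machine's own loss. The difference of their potentials is then a function of the state whose increments track their difference in loss.

### 3.2 The entropy needed for tracking

Let $\mathbb B$ and $\mathbb S$ be the unit ball and unit sphere in dimension $d$. The first lemma says that a stationary quantity that tracks a random walk must be widely spread.

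**Lemma 3.3 (Spreading).** *Let $s,s'$ be random states with the same law, and let $Y:\mathcal S\to\mathbb R^d$. Let $\xi$ be uniform on $\mathbb B$, let $\zeta$ be bounded and centered, and suppose that $s,\xi,\zeta$ are independent. If*

$$
\mathbb E\,|Y(s')-Y(s)-\xi-\zeta|\le\gamma,
$$

*then $h(Y(s)+\xi)\ge d\log(1/\gamma)-O(1)$. If moreover $\zeta=0$, then $H(s')\ge2d\log(1/\gamma)-O(1)$.*

The second lemma concerns a machine that must record one component of its input accurately. It can do so by knowing the relevant direction or by recording the whole input. The lemma bounds the combined cost of the two.

**Lemma 3.4 (Hidden direction).** *Let $S$ be a random state and $\theta$ a random parameter, and suppose that $v=v(\theta)$ is uniform on $\mathbb S$. Let $w$ be uniform on $\mathbb B$ and independent of $(S,\theta)$, and let the state $S'$ be a Borel function of $(S,w)$. If*

$$
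\mathbb E\,|\langle v,w\rangle-F(S,S',\theta)|\le\gamma
$$

*for some function $F$, then $I(S;v)+H(S'\mid S)\ge d\log(1/\gamma)-O(1)$.*

The market that proves Theorem 2.1 has a random, nearly optimal portfolio $c$ and a random direction $v$ along which returns are only of order $\sqrt\varepsilon$. Portfolios far from $c$ along $v$ are then also nearly optimal. This forces the machine to track returns along $v$ to accuracy about $\varepsilon$.

For suitable consecutive states $S,S'$, the entropy of $S'$ splits into three parts. With $d=m-1$, their lower bounds add up to $2d-1=2m-3$.

| What the state records | Term | Multiple of $\log(1/\varepsilon)$ |
|---|---|---|
| The position of $c$ orthogonal to $v$ | $I(S';c\mid v)$ | $(d-1)/2$ |
| A running sum of past returns | $I(S';S\mid c,v)$ | $d-1/2$ |
| The direction $v$, or the latest return | $I(S';v)+H(S'\mid S)$ | $d/2$ |

## 4 Algorithms under Finite Memory

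### 4.1 Investing in arbitrary markets

The machine below takes a Soft-Bayes step [13] and rounds the result to a grid. The rounding never reduces a weight by more than a small relative amount, so no bound on the price relatives is needed.

**Algorithm 1 (Rounded Soft-Bayes).** Set $\eta=\varepsilon/(3m)$ and $N=m+\lceil8m^2/\varepsilon^2\rceil$. The states are the vectors $k$ of $m$ positive integers with sum $N$. Start in any state, and in each round do the following.

1. Play $b=k/N$ and observe $r$.
2. Compute $\tilde b_i=b_i\,\big(1-\eta+\eta\,r_i/\langle b,r\rangle\big)$ for each $i$.
3. Move to the state $k'$ with $k_i'=\lceil(N-m)\tilde b_i\rceil$ for $i\ge2$ and $k_1'=N-\sum_{i\ge2}k_i'$.

**Theorem 4.1 (Upper bound).** *For $0<\varepsilon\le1$, Algorithm 1 has at most $(47m/\varepsilon^2)^{m-1}$ states. For every market sequence, every $T$ and every $u\in\Delta$,*

$$
\sum_{t=1}^T\log\frac{\langle u,r_t\rangle}{\langle b_t,r_t\rangle}\le\varepsilon T+\frac{4m}{\varepsilon}\log N.
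$$

*In particular, $K_m(\varepsilon)\le(47m/\varepsilon^2)^{m-1}$.*

Taking $\varepsilon=T^{-1/2}$ gives cumulative regret $O(\sqrt T\log T)$ with $(m-1)\log_2T+O(1)$ bits. By Corollary 2.3, this regret requires $(m-5/2-o(1))\log_2T$ bits, even with a clock.

### 4.2 When curvature saves memory

If the loss has no curvature, or is curved in every direction, our method is exact up to constants.

**Theorem 4.2 (Linear and squared loss).** *Let decisions, comparators and outcomes range over the unit ball of $\mathbb R^d$. As $\varepsilon\to0$, the least number of states for regret at most $\varepsilon$ is*

1. *$\Theta(\varepsilon^{-2d})$ for $\ell(x,y)=-\langle x,y\rangle$;*
2. *$\Theta(\varepsilon^{-3d/2})$ for $\ell(x,y)=|x-y|^2$.*

Full curvature therefore lowers the exponent by $d/2$. The portfolio loss is curved in only one direction per round, and by Theorem 2.1 this lowers the exponent by at most one.

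## A Proofs of main results

We use two elementary facts. First,

$$
x-x^2\le\log(1+x)\le x-x^2/4\qquad(|x|\le1/2). \tag{3}
$$

Second, the Laplace distribution maximizes entropy for a given mean absolute value. Hence a random vector $W$ with a density satisfies

$$
h(W)\le\sum_i\log\big(2e\,\mathbb E|W_i|\big). \tag{4}
$$

Proposition 3.2 and Lemmas 3.3 and 3.4 are proved in Sections A.3 and A.6, independently of the other results.

### A.1 Proof of Theorem 2.1

Restrict the machine to inputs in $Q$, discard unreachable states, and let $K$ be the number of remaining states. Take the potentials $\varphi_u$ from Proposition 3.2. Put

$$
d=m-1,\qquad\delta=\sqrt\varepsilon\le\tfrac14,\qquad\kappa=\tfrac1{2m},\qquad n=\lceil2d\log(1/\varepsilon)\rceil.
$$

We may assume that $\log K\le n$, since otherwise $K\ge\varepsilon^{-2d}$ and the theorem holds. Identify $\mathbb R^d$ isometrically with $\{z\in\mathbb R^m:\sum_iz_i=0\}$.

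**The market.** Draw $c$ uniformly from $\{c\in\Delta:\min_ic_i\ge\kappa\}$ and, independently, $v$ uniformly from $\mathbb S$. Write $\theta=(c,v)$, and let $P_v$ be the orthogonal projection of $\mathbb R^d$ onto $v^\perp$. Let $\xi,w_1,\dots,w_n$ be uniform on $\mathbb B$, independent of each other and of $\theta$. A block consists of one *loud* round followed by $n$ *quiet* rounds:

$$
\begin{aligned}
z_0&=\tfrac14\big(P_v\xi+\delta\langle v,\xi\rangle v\big),& r_0&=(1-\langle c,z_0\rangle)\mathbf 1+z_0,\\
z_t&=\delta w_t,& r_t&=\mathbf 1+z_t\qquad(1\le t\le n).
\end{aligned}
$$

All these vectors $r_t$ lie in $Q$, because $|z_t|\le1/4$ and $\Delta$ has diameter $\sqrt2$. The quiet rounds do not depend on $\theta$.

For fixed $\theta$, a block induces a Markov kernel on the states. Given $\theta$, draw $s_0$ from a stationary law of this kernel, independently of $\xi,w_1,\dots,w_n$. We use the Cesàro limit from the initial state, which is Borel in $\theta$. Set $s_{t+1}=\tau(s_t,r_t)$. Then $(\theta,s_0)$ and $(\theta,s_{n+1})$ have the same law, and

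$$
\theta\to s_1\to s_2\to\dots\to s_{n+1}\quad\text{is a Markov chain.} \tag{5}
$$

**The slacks are small.** Fix $\theta$; the expectations in (7) and (8) below are conditional on it. Let

$$
G_t(b)=\log\frac{\langle b,r_t\rangle}{\langle c,r_t\rangle}.
$$

In the loud round, $G_0(b)=\log(1+\langle b-c,z_0\rangle)$. In a quiet round, $G_t(b)=\log(1+\langle b,z_t\rangle)-\log(1+\langle c,z_t\rangle)$, so (3) gives

$$
|G_t(b)-\langle b-c,z_t\rangle|\le\varepsilon\qquad(b\in\Delta,\ t\ge1). \tag{6}
$$

Choose an orthonormal basis $e_1,\dots,e_d$ of $\mathbb R^d$ with $e_d=v$, measurably in $v$, and define

$$
a_0=0,\qquad a_i=\kappa\delta e_i\quad(1\le i<d),\qquad a_d=\kappa v.
$$

Each $c+a_i$ lies in $\Delta$. For $1\le i\le d$ we have $\langle a_i,z_0\rangle=\frac{\kappa\delta}4\langle e_i,\xi\rangle$. By (3), inequality (6) therefore also holds for $t=0$ when $b=c+a_i$.

The slack of the comparator $c+a_i$ in round $t$ is

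$$
\sigma_{i,t}=\varepsilon+G_t(b(s_t))-G_t(c+a_i)+\varphi_{c+a_i}(s_t)-\varphi_{c+a_i}(s_{t+1})\ \ge0.
$$

Each $z_t$ is centered and independent of $s_t$. Thus (3) and (6) give three bounds:

- $\mathbb E\,G_t(c+a_i)\ge-\varepsilon$ for all $t$;
- $\mathbb E\,G_t(b(s_t))\le\varepsilon$ for $t\ge1$;
- $\mathbb E\,G_0(b(s_0))\le-\frac14\mathbb E\langle b(s_0)-c,z_0\rangle^2$.

Sum the slacks over the block. The potentials cancel in expectation by stationarity, so

$$
\sum_{t=0}^n\mathbb E\,\sigma_{i,t}+\frac14\,\mathbb E\langle b(s_0)-c,z_0\rangle^2\le3(n+1)\varepsilon\qquad(0\le i\le d). \tag{7}
$$

**The state tracks the returns.** In the basis $(e_i)$, define vectors $Y(s)$ and $\zeta_t$ by

$$
Y_i(s)=\frac4{\kappa\delta}\big(\varphi_c(s)-\varphi_{c+a_i}(s)\big),\qquad\zeta_{t,i}=\frac4{\kappa\delta}\langle a_i,z_t\rangle.
$$

Then $\zeta_0=\xi$. For $t\ge1$, we have $\zeta_{t,i}=4\delta\langle e_i,w_t\rangle$ when $i<d$, and $\zeta_{t,d}=4\langle v,w_t\rangle$. Subtracting two slacks gives

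$$
Y_i(s_{t+1})-Y_i(s_t)=\frac4{\kappa\delta}\big(G_t(c+a_i)+\sigma_{i,t}-\sigma_{0,t}\big).
$$

Since slacks are nonnegative and $\varepsilon/\delta=\delta$, inequalities (6) and (7) imply

$$
\sum_{t=0}^n\mathbb E\,|Y(s_{t+1})-Y(s_t)-\zeta_t|=O(n\delta), \tag{8}
$$

uniformly in $\theta$.

**Splitting the entropy.** Now let $\theta$ be random. By (5), $I(s_t;v)$ is nonincreasing for $1\le t\le n+1$. It lies between $0$ and $\log K\le n$. Hence some $t\in\{1,\dots,n\}$ satisfies

$$
I(s_{t+1};v)\ge I(s_t;v)-1.
$$

Fix this $t$, and write $S=s_t$ and $S'=s_{t+1}$. By (5), $H(S'\mid S,\theta)=H(S'\mid S)$. The chain rule now gives

$$
\log K\ge H(S')=I(S';c\mid v)+I(S';S\mid\theta)+\big[I(S';v)+H(S'\mid S)\big]. \tag{9}
$$

We bound the three terms using $\Lambda=\log\frac1{n\delta}$.

**The first term.** The covariance of $\xi$ is $\mathrm{Id}/(d+2)$, so

$$
\mathbb E\langle b(s_0)-c,z_0\rangle^2\ge\frac{\mathbb E|P_v(b(s_0)-c)|^2}{16(d+2)}.
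$$

By (7), $\mathbb E|P_v(b(s_0)-c)|=O(n\delta)$, uniformly in $\theta$. Applying (4) in $v^\perp$ gives

$$
h(P_vc\mid s_0,v)\le-(d-1)\Lambda+O(1).
$$

Given $v$, the density of $P_vc$ is bounded by a constant, so $h(P_vc\mid v)\ge-O(1)$. By (5) and stationarity,

$$
I(S';c\mid v)\ge I(s_{n+1};c\mid v)=I(s_0;c\mid v)\ge(d-1)\Lambda-O(1). \tag{10}
$$

For $d=1$, this bound is trivial.

**The second term.** Fix $\theta$ again, and put $X=Y(s_0)+\xi$. By (8), Lemma 3.3 applies to the pair $s_0,s_{n+1}$ with $\zeta=\sum_{j=1}^n\zeta_j$ and $\gamma=O(n\delta)$. It gives $h(X)\ge d\Lambda-O(1)$.

Also by (8), $Y(S')-X$ equals $\sum_{j=1}^t\zeta_j$ up to an error of mean norm $O(n\delta)$. Its first $d-1$ coordinates therefore have mean absolute value $O(n\delta)$, and its last coordinate has mean absolute value $O(n)$. By (4),

$$
h(X\mid S')\le h(X-Y(S'))\le-(d-1)\Lambda+\log n+O(1).
$$

The input $w_t$ is independent of $(X,S)$, so $X\to S\to S'$ is a Markov chain. Data processing and averaging over $\theta$ give

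$$
I(S';S\mid\theta)\ge I(S';X\mid\theta)\ge(2d-1)\Lambda-\log n-O(1). \tag{11}
$$

**The third term.** The last coordinate of (8) in round $t$ shows that

$$
\mathbb E\,\Big|\langle v,w_t\rangle-\tfrac14\big(Y_d(S')-Y_d(S)\big)\Big|=O(n\delta).
$$

The subtracted quantity is a function of $(S,S',\theta)$, and $S'=\tau(S,\mathbf 1+\delta w_t)$. By Lemma 3.4 and the choice of $t$,

$$
I(S';v)+H(S'\mid S)\ge d\Lambda-O(1). \tag{12}
$$

Substituting (10)–(12) into (9), we obtain

$$
\log K\ge(4d-2)\Lambda-\log n-O(1)=(2d-1)\log\frac1\varepsilon-(4d-1)\log n-O(1).
$$

Since $d=m-1$ and $n=O(\log(1/\varepsilon))$, the theorem follows. ∎

### A.2 Proofs of Proposition 2.2 and Corollary 2.3

For the proposition, repeat the construction of Section A.1 with no direction $v$ and no quiet rounds. Take $z_0=\xi/4$, and take $a_i=\kappa\delta e_i$ for all $1\le i\le d$, in a fixed orthonormal basis. The derivations of (7) and (8) give, for every $c$,

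$$
\mathbb E|b(s_0)-c|=O(\delta),\qquad\mathbb E|Y(s_1)-Y(s_0)-\xi|=O(\delta).
$$

The first bound and (4) imply $I(s_1;c)=I(s_0;c)\ge d\log(1/\delta)-O(1)$. The second bound and Lemma 3.3 imply $H(s_1\mid c)\ge2d\log(1/\delta)-O(1)$. Adding them gives

$$
\log K\ge\frac{3d}2\log\frac1\varepsilon-O(1).
$$

For the corollary, restart the algorithm every $T$ rounds and store the round index in the state. This is a machine with at most $T2^B$ states. Against any comparator, each complete period contributes regret at most $R$, and a final incomplete period contributes at most $T\log3$. Hence $\mathrm{Reg}_Q\le R/T$, and Theorem 2.1 with $\varepsilon=R/T$ gives the claim. ∎

### A.3 Proof of Proposition 3.2

For a comparator $u$, give the transition $(s,y)$ the weight $\ell(x(s),y)-\ell(u,y)-\varepsilon$. We show that each of the two conditions is equivalent to the following one: for every $u$, no closed walk has positive weight.

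A closed walk of positive weight could be reached and then repeated forever, giving regret larger than $\varepsilon$. It would also contradict the potential condition, as one sees by summing (2) along the walk.

Conversely, suppose that no such walk exists. Deleting closed subwalks shows that every finite walk has weight at most $2|\mathcal S|\sup|\ell|$, for every $u$. The regret is therefore at most $\varepsilon$. Define $\varphi_u(s)$ as the supremum of the weights of finite walks from $s$, including the empty walk. Prepending the transition $(s,y)$ to a walk from $\tau(s,y)$ shows that $\sigma_u(s,y)\ge0$. ∎

For the losses used in this paper, $\varphi_u(s)$ is a supremum of continuous functions of $u$. It is therefore Borel in $u$.

### A.4 Proof of Theorem 4.1

The vector $\tilde b$ has positive entries with sum one. We have $k_i'\ge(N-m)\tilde b_i$ for $i\ge2$, and

$$
k_1'\ge N-(N-m)(1-\tilde b_1)-(m-1)=(N-m)\tilde b_1+1.
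$$

Thus $k'$ is a valid state, and $b'=k'/N$ satisfies

$$
\log\tilde b_i\le\log b_i'+\frac m{N-m}. \tag{13}
$$

Since $N-1\le8.5\,m^2/\varepsilon^2$, the number of states is

$$
\binom{N-1}{m-1}\le\Big(\frac{e(N-1)}{m-1}\Big)^{m-1}\le\Big(\frac{47m}{\varepsilon^2}\Big)^{m-1}.
$$

We next prove the one-step inequality for Soft-Bayes. Put

$$
g_i=\frac{r_i}{\langle b,r\rangle},\qquad\lambda_i=\log(1-\eta+\eta g_i)=\log\frac{\tilde b_i}{b_i},\qquad\bar\eta=\frac\eta{1-\eta},
$$

and let $M=\max_ig_i$ and $D=1-\eta+\eta M$.

The function $g\mapsto\eta^{-1}\log(1-\eta+\eta g)$ is concave, and its value at $0$ is at least $-1-\bar\eta$. Its chord over $[0,M]$ has slope

$$
\frac1{\eta M}\log\frac D{1-\eta}\ge\frac1D.
$$

Therefore

$$
\frac1\eta\sum_iu_i\lambda_i\ge-1-\bar\eta+\frac{\langle u,g\rangle}D\ge\log\langle u,g\rangle-\log D-\bar\eta.
$$

Every $\lambda_i$ is at least $-\bar\eta$, so $\log D=\max_i\lambda_i\le\sum_i\lambda_i+(m-1)\bar\eta$. It follows that

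$$
\log\langle u,g\rangle\le\sum_i\Big(1+\frac{u_i}\eta\Big)\lambda_i+m\bar\eta.
$$

Let $\varphi_u(b)=-\sum_i(1+u_i/\eta)\log b_i$. Combining the last display with (13) gives

$$
\log\frac{\langle u,r\rangle}{\langle b,r\rangle}\le\varphi_u(b)-\varphi_u(b')+m\bar\eta+\Big(m+\frac1\eta\Big)\frac m{N-m}.
$$

Our parameters satisfy $m\bar\eta\le0.4\,\varepsilon$ and $m+1/\eta\le4m/\varepsilon$. The last two terms thus total at most $0.9\,\varepsilon$. Finally, $0\le\varphi_u\le(4m/\varepsilon)\log N$ on all states. Summing over the rounds completes the proof. ∎

### A.5 Proof of Theorem 4.2

**Upper bounds.** The states form a $\rho$-net of $\mathbb B$ with $O(\rho^{-d})$ points. In state $x$, the machine plays $x$, computes a point $p\in\mathbb B$, and moves to a nearest net point $x'$.

For linear loss, let $p$ be the projection of $x+\eta y$ onto $\mathbb B$, as in online gradient descent [21]. Since $|x'-u|^2\le|p-u|^2+4\rho$, we get

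$$
\langle u-x,y\rangle\le\frac{|x-u|^2-|x'-u|^2}{2\eta}+\frac\eta2+\frac{2\rho}\eta.
$$

The choice $\eta=\varepsilon$ and $\rho=\varepsilon^2/4$ gives regret at most $\varepsilon$.

For squared loss, let $p=(1-\eta)x+\eta y$, as in [4]. Then

$$
|p-u|^2=(1-\eta)|x-u|^2+\eta|y-u|^2-\eta(1-\eta)|x-y|^2,
$$

and $(1-\eta)|x'-u|^2\le|p-u|^2+\rho^2/\eta$. Using $|x-y|^2\le4$, we get

$$
|x-y|^2-|u-y|^2\le\frac{1-\eta}\eta\big(|x-u|^2-|x'-u|^2\big)+4\eta+\frac{\rho^2}{\eta^2}.
$$

The choice $\eta=\varepsilon/8$ and $\rho=\eta\sqrt{\varepsilon/2}$ gives regret at most $\varepsilon$.

**Lower bounds.** Let $\xi$ be uniform on $\mathbb B$. In each case, $s$ is drawn from a stationary law for the stated outcome distribution, and $s'=\tau(s,y)$.

For linear loss, take $y=\xi$. Every slack has mean $\varepsilon$. With $Y_i=\varphi_0-\varphi_{e_i}$, we have

$$
Y_i(s')-Y_i(s)-\xi_i=\sigma_{e_i}-\sigma_0.
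$$

Lemma 3.3 with $\gamma=2d\varepsilon$ gives $H(s')\ge2d\log(1/\varepsilon)-O(1)$.

For squared loss, let $\delta=\sqrt\varepsilon\le1/2$, draw $c$ uniformly from $\frac12\mathbb B$, and take $y=c+\xi/2$. Given $c$,

$$
0\le\mathbb E\,\sigma_u=\varepsilon+|u-c|^2-\mathbb E|x(s)-c|^2.
$$

Taking $u=c$ and using (4) gives $I(s';c)=I(s;c)\ge d\log(1/\delta)-O(1)$. With $Y_i=(\varphi_c-\varphi_{c+\delta e_i})/\delta$, we also have

$$
Y_i(s')-Y_i(s)-\xi_i=\frac{\sigma_{c+\delta e_i}-\sigma_c-\varepsilon}\delta,
$$

and the right side has mean absolute value at most $4\delta$. By Lemma 3.3, $H(s'\mid c)\ge2d\log(1/\delta)-O(1)$. Adding the two bounds gives $H(s')\ge\frac{3d}2\log(1/\varepsilon)-O(1)$. ∎

### A.6 Two key lemmas

**Proof of Lemma 3.3.** The vector $X=Y(s)+\xi$ has a bounded, compactly supported density $f$. We use the following form of the Brenier–McCann theorem [2, 10]; see also [18, Chapters 2 and 4].

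> There is a convex, $1$-Lipschitz function $\psi:\mathbb R^d\to\mathbb R$ whose gradient carries $f$ to the uniform law on $\mathbb B$. Its Alexandrov Hessian satisfies $\det D^2\psi=|\mathbb B|f$ almost everywhere on $\{f>0\}$.

The distributional Laplacian of a convex function is a nonnegative measure whose absolutely continuous part has density $\operatorname{tr}D^2\psi$. By the arithmetic–geometric mean inequality, this density is at least $d(|\mathbb B|f)^{1/d}$.

Convolve $\psi$ with a fixed smooth, compactly supported probability density that is positive on the closed ball $2\mathbb B$. The result $\tilde\psi$ is smooth, convex and $1$-Lipschitz. If $|x-y|\le1$, then $x+2\mathbb B$ contains $y+\mathbb B$. Hence, for a constant $\beta>0$ depending only on $d$,

$$
\operatorname{tr}D^2\tilde\psi(x)\ge\lambda(y):=\beta\,\mathbb E\big[f(y+\xi)^{1/d}\big]\qquad(|x-y|\le1).
$$

Thus $x\mapsto\tilde\psi(x)-\lambda(y)|x-y|^2/(2d)$ is subharmonic on $y+\mathbb B$. The mean value inequality and $\mathbb E|\xi|^2=d/(d+2)$ give

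$$
\mathbb E\,\tilde\psi(y+\xi)-\tilde\psi(y)\ge\frac{\lambda(y)}{2(d+2)}.
$$

Therefore

$$
\begin{aligned}
\gamma&\ge\mathbb E\,\tilde\psi(X+\zeta)-\mathbb E\,\tilde\psi(Y(s'))\\
&\ge\mathbb E\,\tilde\psi(X)-\mathbb E\,\tilde\psi(Y(s))\\
&\ge\frac{\beta}{2(d+2)}\,\mathbb E\big[f(X)^{1/d}\big]\ \ge\ \frac\beta{2(d+2)}\,e^{-h(X)/d}.
\end{aligned}
$$

The first inequality uses the Lipschitz bound. The second uses convexity and the equality of the laws of $s$ and $s'$. The last is Jensen's inequality. This proves the first claim.

If $\zeta=0$, then (4) gives $h(X\mid s')\le h(X-Y(s'))\le d\log\gamma+O(1)$. The second claim follows from $H(s')\ge h(X)-h(X\mid s')$. ∎

**Proof of Lemma 3.4.** Write $J=(S,S')$. For a value $j=(s,s')$ of positive probability, let $D_j\subseteq\mathbb B$ be the set of inputs that lead from $s$ to $s'$. Given $J=j$, the vector $w$ is uniform on $D_j$ and independent of $\theta$.

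For independent uniform points $W,W'$ of $D_j$, define

$$
N_j(a)=\mathbb E\,|\langle a,W-W'\rangle|.
$$

This is a norm, because $D_j$ has positive volume. By the triangle inequality and the hypothesis, $\mathbb E\,N_J(v)\le2\gamma$. By John's theorem [1, 6], there is a symmetric positive definite matrix $L_j$ such that

$$
|L_ja|\le N_j(a)\le\sqrt d\,|L_ja|\qquad(a\in\mathbb R^d).
$$

Each coordinate of $L_j^{-1}(W-W')$ then has mean absolute value at most $\sqrt d$. By (4),

$$
\log|D_j|=h(W)\le h(W-W')\le\log\det L_j+O(1).
$$

Consequently,

$$
H(S'\mid S)=\mathbb E\log\frac{|\mathbb B|}{|D_J|}\ge-\mathbb E\log\det L_J-O(1). \tag{14}
$$

The ellipsoid $\{a:|L_ja|\le1\}$ has volume $|\mathbb B|/\det L_j$. Computing this volume in polar coordinates shows that

$$
q_j(a)=\frac{\det L_j}{|L_ja|^d}
$$

is a probability density with respect to the uniform law on $\mathbb S$. The relative entropy of the conditional law of $v$ given $J=j$ with respect to $q_j$ is nonnegative. Since $v$ is uniform, this and Jensen's inequality give

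$$
I(J;v)\ge\mathbb E\log q_J(v)\ge\mathbb E\log\det L_J-d\log(2\gamma). \tag{15}
$$

Finally, $v\to S\to S'$ is a Markov chain, so $I(J;v)=I(S;v)$. Adding (14) and (15) cancels the determinant and proves the lemma. ∎
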